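\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\DI}{\Delta_{\mathcal I}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}

\title{Representative Arm Identification: Instance-wise sample complexity and a cube-root threshold for instance optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In representative arm identification (RAI), $N$ bandit arms are divided into clusters by rank, and a prescribed number of arms must be returned from each cluster with error probability at most $\delta$. The lower and upper bounds of Gharat, Yadav, Karamchandani and Nair can differ by a factor of $N$. We first prove a non-asymptotic lower bound, written in terms of gaps, that is tight up to an absolute constant on every Gaussian instance as $\delta\to0$. We then give one algorithm for all RAI tasks. For $\delta\le1/(100N)$, its expected sample complexity is within a factor $\mathrm{polylog}(N)\,(1+N/\ln^3(1/\delta))^{1/4}$ of that of the best algorithm tailored to the instance, apart from the usual doubly logarithmic gap term. Finally, we show that a factor $(N/\ln^3(1/\delta))^{1/12}/\log N$ is unavoidable. Thus instance optimality up to polylogarithmic factors is possible exactly when $\ln(1/\delta)\ge N^{1/3}/\mathrm{polylog}(N)$.
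\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner samples sequentially from $N$ unknown reward distributions. In fixed confidence pure exploration, it must answer a question about their means with error probability at most $\delta$, using few samples. For the classical questions the cost is understood instance by instance, including at finite $\delta$. See \cite{CLQ,SJR} for top-$K$ selection, and \cite{AKL,YZZ} for the recent resolution of the gap-entropy conjecture on best arm identification.

Less is known when several answers are correct. Worst-case bounds for finding any $M$ of the top $K$ arms appear in \cite{CK}. For general questions, Degenne and Koolen \cite{DK} determine the optimal coefficient $T^\star$ of $\ln(1/\delta)$ as $\delta\to0$, and attain it with Sticky Track-and-Stop. Their coefficient is the value of a game, and their lower bound is asymptotic. Poiani, Bernasconi and Celli \cite{PBC} analyse that algorithm at finite $\delta$, with additional terms that grow polynomially in $N$.

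Gharat, Yadav, Karamchandani and Nair \cite{GYKN} introduced RAI, which includes best arm identification, $M$ out of the top $K$, and coarse and full ranking. In terms of the arm gaps $\Delta_j$ and a bottleneck gap $\DI$, they prove the asymptotic lower bound $\ln(1/\delta)/(2\DI^2)$ and the high probability upper bound
\begin{equation}\label{eq:old}
O\Big(\big(\ln(N/\delta)+\ln\ln(e/\DI)\big)\sum_{j}\max\{\Delta_j,\DI\}^{-2}\Big).
\end{equation}
Either can be loose by a factor of $N$. They ask for a tighter lower bound that remains interpretable.

We improve both bounds, for any number of clusters. Theorem~\ref{thm:H} answers their question with a gap formula $H$ that is within an absolute constant of $T^\star$ and gives a lower bound at finite $\delta$. This formula omits the costs of finding and of counting arms, so we introduce a second quantity $\Phi_L$ that includes them. Theorems~\ref{thm:lower} and~\ref{thm:upper} bound the sample complexity from both sides in terms of $\Phi_L$. The bounds match up to $\mathrm{polylog}(N)$ when $\ln(1/\delta)\ge N^{1/3}$, and for all $\delta\le 1/(100N)$ on instances with few distinct means. Theorem~\ref{thm:imp} shows that the threshold $N^{1/3}$ is inherent in the problem.

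Several ingredients come from earlier work. Averaging over labellings and swapping arms are used in \cite{CLQ,SJR}, and random subsets are used to find good arms in \cite{KSJ}. Lee and Valiant \cite{LV} determine the cost of estimating the fraction of positive coins in an infinite population, and Lemma~\ref{lem:tilt} is a Gaussian, second-moment analogue of their lower bound. Our counting routine adapts multilevel Monte Carlo with selective refinement \cite{Giles,EHM}; see also \cite{WBHJT} on quantiles of infinitely many arms. Theorem~\ref{thm:imp} uses collisions, as in distribution testing \cite{GR}.

\section{Problem Formulation}

Each of the $N$ arms has a mean in $[0,1]$ and $\frac12$-subGaussian rewards, that is, $\E e^{t(X-\E X)}\le e^{t^2/8}$. An instance is \emph{Gaussian} if all rewards are normal with standard deviation $\frac12$. In the analysis we index the arms by rank, so $\mu_1\ge\dots\ge\mu_N$. The learner does not know this order.

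A \emph{task} consists of cluster sizes $c_1,\dots,c_m$ with $m\ge2$ and sum $N$, and requirements $0\le r_i\le c_i$, not all zero. Put $k_i=c_1+\dots+c_i$. Cluster $i$ is $\mathcal C_i=\{k_{i-1}+1,\dots,k_i\}$, and an instance must satisfy $\mu_{k_i}>\mu_{k_i+1}$ for $i<m$. An algorithm pulls arm $j$ a total of $T_j$ times, stops at time $T=\sum_jT_j$, and returns sets $O_i$ of size $r_i$. It is \emph{$\delta$-PC} if, on every instance, it stops with some $O_i\not\subseteq\mathcal C_i$ with probability at most $\delta$. Our lower bounds need this only on Gaussian instances.

Following \cite{GYKN}, $\Delta_j$ is the distance from $\mu_j$ to the nearest mean in another cluster. The bottleneck gap $\DI$ is the minimum, over $i$ with $r_i>0$, of the $r_i$-th largest gap in $\mathcal C_i$.

For a Gaussian instance, let $\bar T(\A,\mu)$ be $\E T$ averaged over all labellings of the arms, and put
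\[
\OPT_\delta(\mu)=\inf\{\bar T(\A,\mu):\A\text{ is $\delta$-PC}\}.
\]
The algorithms in this infimum may be designed for the multiset of means of $\mu$. Throughout,
\[
L=\lceil\ln(N/\delta)\rceil,\qquad \ell=\lceil\log_2N\rceil+1,\qquad \rho=\frac{\ln(1/(N\delta))}{L}.
\]
The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide absolute constants only. The lower bounds of Section~\ref{sec:lb} assume $\delta\le1/(100N)$. Then $\rho\ge1/\ell$, and $\rho\ge1/4$ if also $\delta\le N^{-2}$. This range cannot be extended to $\delta=1/N$, where a random arm solves the task $c=(N-1,1)$, $r=(1,0)$ without any pull.

\section{Lower Bound}\label{sec:lb}

Suppose that an arm is above rank $b\le k+1$. To push it out of the top $k$, at least $k+2-b$ of the arms $b,\dots,N$ must overtake it. Each of them therefore needs only a $1/(k+2-b)$ share of the usual evidence.

\begin{definition}[Pivot complexity]
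For each $i$ with $r_i>0$, choose a block $\{u_i,\dots,v_i\}\subseteq\mathcal C_i$ of $r_i$ consecutive ranks. Choose a pivot $a_i\in[k_{i-1},u_i)$ if $i>1$, and a pivot $b_i\in(v_i,k_i+1]$ if $i<m$. Omitting terms that involve a missing pivot, set
\[
h_{ij}=\begin{cases}
(a_i+1-k_{i-1})^{-1}(\mu_j-\mu_{u_i})^{-2}& j\le a_i,\\
\min\{\mu_{a_i}-\mu_j,\ \mu_j-\mu_{b_i}\}^{-2}& u_i\le j\le v_i,\\
(k_i+2-b_i)^{-1}(\mu_{v_i}-\mu_j)^{-2}& j\ge b_i,
\end{cases}
\]
and $h_{ij}=0$ otherwise. Let $H$ be the minimum of $\sum_j\max_ih_{ij}$ over all these choices.
\end{definition}

For Gaussian instances, the constant of \cite{DK} is given by
\[
1/T^\star=\max_O\max_w\inf_\lambda\sum_j2w_j(\mu_j-\lambda_j)^2 .
\]
Here $O$ is a correct answer, $w$ is a probability vector, and $\lambda$ is an instance on which $O$ is wrong. They prove that Sticky Track-and-Stop is $\delta$-PC and has $\E T/\ln(1/\delta)\to T^\star$.

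\begin{theorem}\label{thm:H}
Let $\delta\le1/(100N)$. On every Gaussian instance, every $\delta$-PC algorithm satisfies $\E T\gtrsim\rho^3HL$. Moreover $T^\star\le2H$, and consequently $T^\star\asymp H$.
\end{theorem}

Every arm in a block has $h_{ij}\ge\Delta_j^{-2}$, so $H\ge\DI^{-2}$. For $M$ out of the top $K$, the formula reads
\[
H=\min_{M<b\le K+1}\Big[\sum_{j\le M}\frac1{(\mu_j-\mu_b)^2}+\frac1{K+2-b}\sum_{j\ge b}\frac1{(\mu_M-\mu_j)^2}\Big].
\]

We next account for finding and counting arms. A \emph{window} is an interval $(x,y)$ with at least one finite end. The \emph{depth} of $z$ in it is $\min\{z-x,y-z\}$, and $d_a$ denotes the depth of $\mu_a$.

\begin{definition}[Selection]
A selection of mass $r$ and weight $\omega\ge1$ in a window is a vector $\pi\in[0,1]^N$ with sum $r$, supported on arms of positive depth. Its price at arm $j$ is
\begin{equation}\label{eq:sel}
\frac{\omega\pi_j}{d_j^2}+\max_{a:\pi_a>0}\frac{\pi_a}{(d_a+|\mu_j-\mu_a|)^2},
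\end{equation}
where the first term is zero if $\pi_j=0$.
\end{definition}

The first term pays for verifying arm $j$. The second pays for inspecting it during the search.

\begin{definition}[Fence]
A fence at $x$ for the boundary $k$ has one of two forms, each with an integer \emph{slack} $s\in[1,k+1]$.
\begin{itemize}
\item A \emph{listed} fence has $s\le L$. It is a selection of mass $N-k-1+s$ and weight $L/s$ in $(-\infty,x)$, and has price \eqref{eq:sel}.
\item A \emph{polled} fence has $s\ge L$ and $\mu_b<x$, where $b=k+2-s$. Let $I(\eps)=\{j:|\mu_j-x|\le\eps\}$ and $n(\eps)=\min\{|I(\eps)\cap[1,b)|,\,|I(\eps)\cap[b,N]|\}$. The price at arm $j$ is
\begin{equation}\label{eq:poll}
\sup_{\eps\ge\max\{x-\mu_b,\,|\mu_j-x|\}}\ \frac1{\eps^2}\min\Big\{1,\frac{L(s+n(\eps))}{s^2}\Big\}.
\end{equation}
\end{itemize}
\end{definition}

Either form implies $\mu_{k+1}<x$. The first corresponds to naming arms below $x$, and the second to estimating their number. The \emph{mirror image} of a notion is obtained by the reflection $z\mapsto1-z$, which reverses the ranks.

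\begin{definition}[Plan complexity]
For each $i$ with $r_i>0$, a plan specifies a selection of mass $r_i$ and weight $L$ in a window $(x_i,y_i)$, a fence at $x_i$ for $k_i$, and a mirrored fence at $y_i$ for $k_{i-1}$. The ends $x_m=-\infty$ and $y_1=\infty$ need no fence. Let $P_j$ be the largest price of arm $j$ in these components, and let $\Phi_L$ be the infimum of $\sum_jP_j$ over all plans.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $\delta\le1/(100N)$, let $\#\mu$ be the number of distinct means, and put
\[
\Gamma=\Big\lceil\min\Big\{\Big(\frac N{L^3}\Big)^{1/4},\ \frac{\#\mu}{L},\ \max_{i:r_i>0}\frac{c_i-r_i+1}{L}\Big\}\Big\rceil .
\]
Every Gaussian instance satisfies $\OPT_\delta(\mu)\gtrsim\rho^3\,\Phi_L/(\ell^4\Gamma)$.
\end{theorem}

All proofs are in Appendix~\ref{app}.

\section{Algorithms}

Algorithm~\ref{alg} runs independent trials with growing budgets. We describe a trial with budget $B$ and confidence parameter $L$. The constants $C_0$ and $C_1$ are absolute and sufficiently large.

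\paragraph{Estimates.} Put $D=\ell+4$ and $\eps_t=2^{-t}\min\{1,\sqrt{NL/B}\}$ for the levels $0\le t\le D$. Rewards are stored for the whole trial, and an arm is pulled only when a reward that is not yet stored is needed.

If $\eps_0=1$, set $\hat\mu_j(0)=\frac12$. Otherwise $\hat\mu_j(0)$ is the average of the first $\lceil B/N\rceil$ rewards of arm $j$, and is computed at the start. Let $\mathcal S$ consist of $L$ and the powers of two in $[1,\min\{L,N\}]$. For $t\ge1$ and $s\in\mathcal S$, let $\hat\mu_j(t,s)$ be the average of the first $\lceil8\ell L/(s\eps_t^2)\rceil$ rewards, and let $\hat\mu_j(t)=\hat\mu_j(t,L)$. Each arm also receives an independent uniform \emph{priority} $U_j\in[0,1]$.

\paragraph{Scan$(z,t)$.} Visit the arms in increasing order of $U_j$. For arm $j$, compute $\hat\mu_j(0),\dots,\hat\mu_j(t)$ in turn. At the first $t'$ with $|\hat\mu_j(t')-z|>3\eps_{t'}$, the arm \emph{exits} above or below $z$, and the scan moves on. Let $A(z,t)$ be the set of arms that would not exit if visited. A scan is \emph{cut off} when it has used its allowance of new pulls and needs another.

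\paragraph{Collect$(W,s)$.} Accept each arm for which $\hat\mu_j(0)$ has depth greater than $\eps_0$ in the window $W$. Then run Scan$(z,t)$ for every $1\le t\le D$ and every $z\in\eps_t\mathbb Z$ of depth in $[7\eps_t,17\eps_t]$. Whenever the scan finds $j\in A(z,t)$, it \emph{verifies} $j$ out of the same allowance: it computes $\hat\mu_j(t,s)$, and accepts $j$ if this has depth greater than $\eps_t$.

\paragraph{Poll$(z,k)$.} Run Scan$(z,t)$ for $1\le t\le D$. For $\theta\in\{0,1\}$, let $f_{t,\theta}(j)$ equal $1$ if $j$ exits above by level $t$, equal $0$ if it exits below by level $t$, and equal $\theta$ otherwise. For $0\le t_*\le D$ and bits $\theta_0,\dots,\theta_{t_*}$ with $\theta_{t_*}=1$,
\begin{equation}\label{eq:tel}
\sum_jf_{t_*,1}(j)=\sum_jf_{0,\theta_0}(j)+\sum_{t=1}^{t_*}\big(|S_t^+|-|S_t^-|\big),
\quad S_t^\pm=\{j:f_{t,\theta_t}(j)-f_{t-1,\theta_{t-1}}(j)=\pm1\}.
\end{equation}
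Let $p$ be the largest rate in $\{1,\frac12,\dots,2^{-\ell}\}$ such that Scan$(z,t)$ finished all arms with $U_j\le p$. Put $\hat n=|\{j\in S_t^\pm:U_j\le p\}|/p$. The confidence set for $|S_t^\pm|$ is
\begin{equation}\label{eq:ci}
\big\{n\ge0:|\hat n-n|\le\sqrt{2C_0Ln/p}+C_0L/p\big\}.
\end{equation}
It is replaced by $\{\hat n\}$ if $p=1$, and by $[0,N]$ if no rate was finished. The poll passes if, for some $t_*$ and some bits, the right side of \eqref{eq:tel} is at most $k-L/4$ for all values in these sets.

\paragraph{Locate$(k)$.} Say that $z$ \emph{passes} if Poll$(z,k)$ passes, or if Collect$((-\infty,z),s)$ accepts at least $N-k-1+s$ arms for some $s\in\mathcal S$. Let $\zeta$ be the $(k+1)$-th largest $\hat\mu_j(0)$. Bisect $[\zeta-2\eps_0,\zeta+2\eps_0]$, keeping the lower half if the midpoint passes and the upper half otherwise. When the length is $\eps_D$, return the upper end.

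\begin{algorithm}[ht]
\caption{List-or-Poll Algorithm for RAI}\label{alg}
\begin{algorithmic}[1]
\FOR{$R=1,2,\dots$}
\STATE Start a fresh trial with confidence parameter $L_R=\lceil\ln(8NR^2/\delta)\rceil$ and $B=2^RL_R$
\STATE $F\leftarrow\{i:r_i>0\}$, and $O_i\leftarrow\emptyset$ for all $i$
\FOR{$\ell$ rounds}
\STATE Give each scan of this round an allowance of $\lfloor C_1\ell^4B/|F|\rfloor$ new pulls
\FOR{$i\in F$}
\STATE $X\leftarrow$ Locate$(k_i)$, or $-\infty$ if $i=m$
\STATE $Y\leftarrow$ the mirrored Locate for the boundary $k_{i-1}$, or $\infty$ if $i=1$
\STATE If Collect$((X,Y),1)$ accepts at least $r_i$ arms, put $r_i$ of them in $O_i$ and delete $i$ from $F$
\ENDFOR
\STATE If $F=\emptyset$, return $O_1,\dots,O_m$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every task and every $\delta\in(0,1)$, Algorithm~\ref{alg} is $\delta$-PC. On every instance,
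\[
\E T\lesssim\ell^8\Big(1+\frac{\ln\ln(e/\DI)}L\Big)\Phi_L,
\qquad\text{and}\qquad
\Phi_L\le8L\sum_j\max\{\Delta_j,\DI\}^{-2}.
\]
\end{theorem}

The algorithm is never told a plan. Its bound holds in expectation, and exceeds \eqref{eq:old} by at most a factor $\ell^8$. Alternating its pulls with those of the Butterscotch algorithm of \cite{GYKN}, each at error $\delta/2$, keeps both guarantees up to constants. A doubly logarithmic gap term is needed already for two arms \cite{JMNB}. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following.

\begin{corollary}\label{cor}
Let $\delta\le1/(100N)$. On every Gaussian instance with $\ln\ln(e/\DI)\le L$, Algorithm~\ref{alg} satisfies $\E T\lesssim\rho^{-3}\ell^{12}\,\Gamma\cdot\OPT_\delta(\mu)$.
\end{corollary}

In particular, the ratio is polylogarithmic in $N$ whenever $L\ge N^{1/3}/\mathrm{polylog}(N)$. No algorithm has this property for all tasks in a substantially larger range.

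\begin{theorem}\label{thm:imp}
For all $N\ge3$ and $\delta\le N^{-2}$, there is a task with three clusters such that every $\delta$-PC algorithm $\A$ has a Gaussian instance $\mu$ with $\DI\ge1/5$ and
\[
\bar T(\A,\mu)\gtrsim\ell^{-1}(N/L^3)^{1/12}\,\OPT_\delta(\mu).
\]
\end{theorem}

\section{Case Studies}

We compare the bounds analytically. Take $n$ arms of mean $1$, $s$ arms of mean $\frac12$, and the rest of mean $0$, where $1\le n,s\le N/4$. The task is to find one of the top $n+s$ arms. Then
\[
H\asymp\frac Ns,\qquad \Phi_L\asymp N\Big(\frac1n+\frac Ls+\min\Big\{1,\frac{Ln}{s^2}\Big\}\Big).
\]
For the upper estimates, use pivot $n+1$, threshold $x=\frac34$, and the uniform selection on the best $n$ arms. For the lower estimates, note that the slack never exceeds $s+1$. A fence at $x\le\frac12$ has slack $1$, while $x>\frac12$ forces $\pi_a\ge1/n$ for some $a$.

Here $\DI=1$. For every $n$ and $s$, the lower bound of \cite{GYKN} is thus of order $\ln(1/\delta)$, and its upper bound is of order $NL$. Since $\#\mu=3$, our theorems show that $\Phi_L$ is the optimal cost up to $\mathrm{polylog}(N)$ for every $\delta\le1/(100N)$. The middle rows of Table~\ref{tab} show that this cost can be polynomially larger than $T^\star\ln(1/\delta)$.

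\begin{table}[ht]
\centering
\caption{Orders of the two complexities for three mean values}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
$n$&$s$&$HL$&$\Phi_L$\\\hline\hline
$N/4$&$N/4$&$L$&$L$\\\hline
$1$&$N/4$&$L$&$N+L$\\\hline
$N/4$&$N^{3/4}$&$N^{1/4}L$&$N^{1/4}L+\min\{N,\sqrt N L\}$\\\hline
$N/4$&$1$&$NL$&$NL$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have expressed the asymptotic complexity of RAI in terms of gaps, up to an absolute constant. We have also located the confidence level at which a single algorithm can be instance optimal up to polylogarithmic factors. The following remain open.
\begin{enumerate}
\item Below the threshold, the best ratio lies between $(N/L^3)^{1/12}$ and $(N/L^3)^{1/4}$, up to logarithms. We have not determined the exponent.
\item The powers of $\log N$ are large and have not been optimized. We make no claim about practical performance.
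\item For $\delta\ge1/N$, guessing can replace verification, and a different formula is needed.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{GYKN} S. Gharat, A. Yadav, N. Karamchandani, J. Nair. Representative arm identification: A fixed confidence approach to identify cluster representatives. arXiv:2408.14195, 2024.
\bibitem{CLQ} L. Chen, J. Li, M. Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. AISTATS, 2017.
\bibitem{SJR} M. Simchowitz, K. Jamieson, B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
\bibitem{AKL} P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem{YZZ} J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\bibitem{CK} A. R. Chaudhuri, S. Kalyanakrishnan. PAC identification of many good arms in stochastic multi-armed bandits. ICML, 2019.
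\bibitem{DK} R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.
\bibitem{PBC} R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.
\bibitem{KSJ} J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.
\bibitem{LV} J. C. H. Lee, P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. SODA, 2021.
\bibitem{Giles} M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
\bibitem{EHM} D. Elfverson, F. Hellman, A. M\aa lqvist. A multilevel Monte Carlo method for computing failure probabilities. SIAM/ASA J. Uncertainty Quantification, 2016.
\bibitem{WBHJT} Y. Wang, T. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. NeurIPS, 2022.
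\bibitem{GR} O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
\bibitem{JMNB} K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. COLT, 2014.
\end{thebibliography}

\appendix
\section{Proof of Theorems}\label{app}

We begin with four lemmas on Gaussian rewards. Events are determined by the history of a procedure, and include the requirement that it stops. A procedure is \emph{symmetric} if relabelling the arms relabels the law of its history and output.

We will use one fact about ties. If $\lambda\in[0,1]^N$ is a limit of instances on which arm $a$ is outside cluster $i$, then a $\delta$-PC algorithm has $\PP_\lambda(a\in O_i)\le\delta$. This holds because $\PP_\lambda(T\le t,\,a\in O_i)$ is continuous in $\lambda$ for each $t$.

\begin{lemma}\label{lem:com}
If $\sum_jT_j(\mu_j-\lambda_j)^2\le v$ on an event $E$, then $\PP_\mu(E)\le e^{2\theta v}\PP_\lambda(E)^{\theta/(1+\theta)}$ for every $\theta>0$.
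\end{lemma}
\begin{proof}
Let $Z$ be the log-likelihood ratio of $\mu$ to $\lambda$. The process $\exp(\theta Z-2\theta(1+\theta)\sum_jT_j(\mu_j-\lambda_j)^2)$ is a $\PP_\mu$-martingale, so $\E_\mu[e^{\theta Z}1_E]\le e^{2\theta(1+\theta)v}$. Also $\E_\mu[e^{-Z}1_E]=\PP_\lambda(E)$. H\"older's inequality combines the two.
\end{proof}

\begin{lemma}\label{lem:swap}
For a symmetric procedure, arms $a,j$, and $d>0$,
\[
\E T_j\ge\frac{\E\min\{1,T_ad^2\}}{96(d+|\mu_a-\mu_j|)^2}.
\]
Hence, if a selection satisfies $\PP(T_ad_a^2\ge\alpha\omega)\ge\alpha'\pi_a$ on its support, with $\alpha\le1$, then its price at each arm $j$ is at most $97\,\E T_j/(\alpha\alpha')$.
\end{lemma}
\begin{proof}
The case $a=j$ is immediate. Otherwise put $\gamma=d+|\mu_a-\mu_j|$ and $n=\lceil1/(16\gamma^2)\rceil$. Halt the procedure when it chooses an arm of $\{a,j\}$ for the $n$-th time, before it sees that reward. Let $Z_a,Z_j$ count these choices. Let $p,p'$ be the densities of the halted history before and after exchanging the two means.

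If $n=1$, then $\KL(p\|p')=0$. Otherwise $n\le1/(8\gamma^2)$ and $\KL\le2\gamma^2\E(Z_a+Z_j)$. In both cases $n\KL\le\E(Z_a+Z_j)/4$. From $p\le2p'+2(\sqrt p-\sqrt{p'})^2$, $\int(\sqrt p-\sqrt{p'})^2\le\KL$, and symmetry,
\[
\E Z_a\le2\E Z_j+\tfrac12\E(Z_a+Z_j).
\]
Thus $\E(Z_a+Z_j)\le6\E T_j$. Finally, $Z_a+Z_j\ge\min\{T_a,n\}\ge\min\{1,T_ad^2\}/(16\gamma^2)$. The last assertion follows by bounding the two terms of \eqref{eq:sel} separately.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $F_0,F_1$ be distributions on a common interval of length $2\eps$. Let $0<f\le\frac12$ and $|f'-f|\le f/2$. Under $\QQ$, the means of a set $G$ of arms are independent with law $(1-f)F_0+fF_1$, and the other means are fixed. Define $\QQ'$ likewise with $f'$. If $G$ receives at most $T_0$ pulls on $E$, then
\[
\QQ(E)^2\le\QQ'(E)\exp\big(128\eps^2T_0(f'-f)^2/f\big).
\]
\end{lemma}
\begin{proof}
For one arm of $G$, let $a$ and $b$ be the densities of its observed rewards under $F_1$ and $F_0$. Put $q=fa+(1-f)b$, $q'=f'a+(1-f')b$ and $\gamma=4(f'-f)^2/f$. Since $q'\ge f(a+b)/2$,
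\[
\frac{q^2}{q'}=2q-q'+\frac{(q-q')^2}{q'}\le2q-q'+\gamma(\sqrt a-\sqrt b)^2\le\psi:=2q-q'+\gamma\Big(a-b+b\ln\frac ba\Big).
\]
Initially $\psi=1$, and always $\psi\ge2q-q'\ge b/4$.

Integrating $\psi$ over one more reward adds $\gamma b$ times the KL divergence between the predictive laws under $F_0$ and $F_1$. By convexity this divergence is at most $8\eps^2$, so the integral is at most $(1+32\gamma\eps^2)\psi$. Therefore $\prod_{j\in G}e^{-32\gamma\eps^2T_j}\psi_j/q'_j$ is a nonnegative $\QQ'$-supermartingale. It follows that $\E_{\QQ'}[(d\QQ/d\QQ')^21_E]\le e^{32\gamma\eps^2T_0}$. Apply Cauchy--Schwarz.
\end{proof}

The next lemma extracts windows and counting tests from an arbitrary algorithm. Put $\kappa=\rho^2L/800$.

\begin{lemma}\label{lem:red}
Let $\A$ be $\delta$-PC with $\delta\le1/(100N)$ and $w_j=\E_\mu T_j<\infty$ for all $j$. For each $i$ with $r_i>0$, there is a window $(x,y)$ containing only arms of $\mathcal C_i$, with the following properties.
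\begin{enumerate}
\item[(a)] Some selection $\pi$ of mass $r_i$ in it satisfies $\PP_\mu(T_ad_a^2\ge\kappa/16)\ge\pi_a/4$ for all $a$.
\item[(b)] If $i<m$, then $x\in[0,1]$, and for each $\Lambda\ge L$ there is a test as follows. It accepts $\mu$ with probability at least $0.99$. It accepts any $\lambda\in[0,1]^N$ having $k_i+1$ or more coordinates $\ge x$ with probability at most $e^{-\Lambda}$. Its expected pull counts under $\mu$ satisfy $w'_j\lesssim\rho^{-3}(\Lambda/L)w_j$. It is symmetric if $\A$ is.
\end{enumerate}
The mirror image of (b) holds for $y$ if $i>1$. The remaining ends are infinite.
\end{lemma}
\begin{proof}
Fix $\lambda\in[0,1]^N$. If $i<m$, let $\lambda_*$ be its $(k_i+1)$-th largest coordinate. Replacing $\lambda_a$ by $\min\{\lambda_a,\lambda_*\}$ gives a limit of instances on which $a$ is outside cluster $i$. Lemma~\ref{lem:com} with $\theta=20/\rho-1$ and a union bound give
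\[
\PP_\lambda\big(\exists a\in O_i:T_a(\lambda_a-\lambda_*)_+^2\le\kappa\big)\le N\delta^{1-\rho/20}e^{\rho L/20}\le e^{-0.9\rho L}.
\]
The mirror image holds if $i>1$.

After $\A$ stops, pull each $a\in O_i$ another $\lceil16L/\kappa\rceil T_a$ times, and let $\tilde\mu_a$ be the average of these new rewards. Put $e_a=\frac14\sqrt{\kappa/T_a}$ and
\[
X=\min_{a\in O_i}(\tilde\mu_a-2e_a),\qquad Y=\max_{a\in O_i}(\tilde\mu_a+2e_a).
\]
If some $a\in O_i$ has $T_a=0$, put $X=\infty$ and $Y=-\infty$. Some $\tilde\mu_a$ errs by more than $e_a$ with probability at most $2Ne^{-2L}\le e^{-0.9\rho L}$.

Call a stopped run \emph{good} if none of these exceptional events occurs. A run stops and is not good with probability at most $\eta=3e^{-0.9\rho L}<1/16$. A good run has $X+e_a\le\lambda_a\le Y-e_a$ for all $a\in O_i$. It also has $X>\lambda_*$ if $i<m$, and the mirrored inequality if $i>1$.

Choose $x$ with $\PP_\mu(X<x)\le\frac14\le\PP_\mu(X\le x)$, or $x=-\infty$ if $i=m$. Choose $y$ symmetrically. As $\eta<\frac14$, the finite ends satisfy $x>\mu_{k_i+1}$ and $y<\mu_{k_{i-1}}$. The event $E=\{\text{good},X\ge x,Y\le y\}$ has $\PP_\mu(E)\ge\frac14$, and on it $d_a\ge e_a$ for $a\in O_i$. Thus the finite ends lie in $[0,1]$, and $\pi_a=\PP_\mu(a\in O_i\mid E)$ proves (a).

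The event $\{X\le x\}$ has probability at least $\frac14$ under $\mu$, and at most $\eta$ under the vectors $\lambda$ in (b). Make $\lceil C\Lambda/(\rho L)\rceil$ independent runs, and accept if this event occurs in at least one eighth of them. The binary relative entropy satisfies $\mathrm{kl}(\frac18,\eta)\gtrsim\ln(1/\eta)\gtrsim\rho L$. Chernoff bounds therefore give both error probabilities, for a large absolute $C$. Each run pulls arm $j$ at most $O(\rho^{-2})T_j$ times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:H}}

Assume $\E T<\infty$, and apply Lemma~\ref{lem:red} with $\Lambda=L$. Depth is unimodal in rank, so the $r_i$ deepest arms can be taken to be a block $\{u_i,\dots,v_i\}$. By (a), $w_a\ge\kappa\pi_a/(64d_a^2)$ on the support of $\pi$. Since $\pi_a\le1$ and $\sum_a\pi_a=r_i$,
\begin{equation}\label{eq:block}
\sum_{a=u_i}^{v_i}d_a^{-2}\le\frac{64}\kappa\sum_{a\in\mathcal C_i}w_a .
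\end{equation}

Suppose $i<m$, and write $k=k_i$ and $g_j=(x-\mu_j)_+$. Let $S$ be any set of $k+1$ arms, and put $v=\sum_{S}w'_jg_j^2$. By Markov's inequality, with probability at least $0.49$ the test accepts and $\sum_ST_jg_j^2\le2v$. Raise the means in $S$ to at least $x$. Lemma~\ref{lem:com} with $\theta=1$ gives $0.49^2\le e^{8v-L}$. Since $L\ge6$, we obtain $v\ge L/16$.

Let $b$ be the first rank with $\sum_{j\le b}w'_jg_j^2\ge L/32$. Then $v_i<b\le k+1$ and $\mu_b<x$. Take $b_i=b$, and put $s=k+2-b$. Any $s$ arms from $\{b,\dots,N\}$, together with $\{1,\dots,b-1\}$, form a set $S$ as above. Hence fewer than $s$ arms $j\ge b$ are \emph{exceptional}, meaning that $w'_jg_j^2\le L/(32s)$. The other arms $j\ge b$ have
\begin{equation}\label{eq:reg}
h_{ij}\le1/(sg_j^2)\le32w'_j/L\lesssim\rho^{-3}w_j/L.
\end{equation}
The sum of $h_{ij}$ over the exceptional arms is at most
\begin{equation}\label{eq:exc}
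g_b^{-2}\le\frac{32}L\sum_{v_i<j\le b}w'_j .
\end{equation}

Choose $a_i$ symmetrically. Then $h_{ij}\le d_j^{-2}$ on the block. The bound \eqref{eq:reg} does not depend on $i$. Each arm occurs on the right of \eqref{eq:block}, \eqref{eq:exc} and its mirror image for only $O(1)$ clusters. Thus $H\lesssim\rho^{-3}\E T/L$.

For the converse, take optimal blocks as the answer, and put $h_j=\max_ih_{ij}$. Suppose that an arm $a$ of block $i$ belongs to a lower cluster under $\lambda$; the other case is symmetric. Let $x=(\mu_{v_i}+\mu_{b_i})/2$ and $s=k_i+2-b_i$. If $\lambda_a\le x$, then $h_a(\mu_a-\lambda_a)^2\ge\frac14$. Otherwise at least $k_i+1$ coordinates of $\lambda$ exceed $x$. At least $s$ of these have index $j\ge b_i$, and each of them has $h_j(\mu_j-\lambda_j)^2\ge1/(4s)$. The allocation $h/H$ therefore gives $T^\star\le2H$. Applying the lower bound to Sticky Track-and-Stop as $\delta\to0$ gives $T^\star\gtrsim H$. \qed

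\subsection{Proof of Theorem~\ref{thm:lower}}

Relabelling the arms at random makes $\A$ symmetric, with $\sum_jw_j=\bar T(\A,\mu)$. Assume this is finite. Apply Lemma~\ref{lem:red} with $\Lambda=C_2L\ell^2$, where $C_2\ge10$ is a large absolute constant. By Lemma~\ref{lem:swap}, the selections from (a), with weight $L$, have price $O(\rho^{-2}w_j)$. Write $\bar w_j=\sum_{a}w_{a}/(1+|j-a|)$, and define $\bar w'_j$ likewise.

\begin{claim}\label{cl:fence}
The test in Lemma~\ref{lem:red}(b) yields a fence at $x$ for $k=k_i$ whose price at arm $j$ is $O(\Gamma(\ell^2w'_j+\bar w'_j))$.
\end{claim}

The claim and its mirror image give a plan with $P_j\lesssim\rho^{-3}\ell^2\Gamma(\ell^2w_j+\bar w_j)$. Since $\sum_j\bar w_j\le2\ell\sum_jw_j$, the theorem follows.

\begin{proof}[Proof of Claim~\ref{cl:fence}]
Here $T_j$ counts the pulls of the test. Put
\[
g_j=(x-\mu_j)_+,\qquad \xi_j=T_jg_j^2,\qquad \sigma_j=\E\min\{1,\xi_j\},\qquad \beta=10L\ell .
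\]
Call a rank $j\le k+2-L$ \emph{rich} if $\sigma_j\ge L/(k+2-j)$. Let $t=b-1$ if $b$ is the first rich rank, and $t=(k+2-L)_+$ if there is none. A harmonic sum gives $\sum_{j\le t}\sigma_j\le L\ell$. So $E_1=\{\sum_{j\le t}\min\{1,\xi_j\}\le\beta\}$ has probability at least $0.9$. On $E_1$, the set $V=\{j\le t:\xi_j\le1\}$ satisfies
\begin{equation}\label{eq:V}
|V|\ge t-\beta,\qquad \sum_{j\in V}\xi_j\le\beta .
\end{equation}

\emph{Case 1: no rank is rich.} For powers of two $1\le s\le\min\{L,k+1\}$, let $F_s$ be the event that at least $N-k-1+s$ arms have $\xi_j\ge L/s$. We show that $\PP(\bigcup_sF_s)\ge\frac12$.

Suppose not. Then with probability at least $0.39$ the test accepts, $E_1$ holds, and no $F_s$ holds. Sort the values as $\xi_{(1)}\le\dots\le\xi_{(N)}$. Failure of $F_s$ means $\xi_{(k+2-s)}<L/s$. Hence $\xi_{(k+2-q)}\le2L/q+2$ for all $1\le q\le k+1$. Extend $V$ to a set $S$ of size $k+1$, using arms among the $k+1$ with smallest $\xi_j$. At most $L+\beta$ arms are added, so
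\[
\sum_{j\in S}\xi_j\le\beta+2L\ell+2(L+\beta)\le4\beta.
\]
The set $S$ differs from $\{1,\dots,t\}$ in at most $3\beta$ places, so it has at most $(N+1)^{3\beta}\le e^{3\beta\ell}$ possible values. For each value, raise the means in $S$ to at least $x$ and apply Lemma~\ref{lem:com} with $\theta=1$. This gives $0.39\le e^{3\beta\ell+8\beta-\Lambda/2}$, which is false for large $C_2$.

Some $F_s$ therefore has probability at least $1/(2\ell)$. On $F_s$, choose exactly $N-k-1+s$ arms with $\xi_j\ge L/s$. Let $\pi_j$ be the conditional probability that $j$ is chosen. This is a listed fence, and its price is $O(\ell w'_j)$ by Lemma~\ref{lem:swap}.

\emph{Case 2: $b$ is the first rich rank.} Put $s=k+2-b\ge L$. Since $\sigma_b>0$, we have $\mu_b<x$, so $s$ defines a polled fence. Fix $\eps\ge g_b$, and write $I=I(\eps)$ and $n=n(\eps)$. We must bound the term for $\eps$ in \eqref{eq:poll} at each $j\in I$. As $g_b+|\mu_j-\mu_b|\le3\eps$, Lemma~\ref{lem:swap} gives
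\[
w'_j\gtrsim L/(s\eps^2)\qquad(j\in I).
\]
If $s\le\Gamma L$ or $n<800\Gamma(s+\Lambda)$, the term is therefore $O(\Gamma\ell^2w'_j)$.

Assume neither holds. At least $k_{i-1}+r_i$ means exceed $x$, so $\Gamma L<s\le c_i-r_i+1$. By the definition of $\Gamma$, either $N\le\Gamma^4L^3$ or $\#\mu\le\Gamma L$. Put $p=\min\{1,Ln/s^2\}$. The term is at most $2p/\eps^2$. Since $I$ is an interval of ranks, the average of $w'$ on $I$ is at most $\bar w'_j$. It thus suffices to refute
\begin{equation}\label{eq:cheap}
\sum_{j\in I}w'_j\le\frac{\alpha p|I|}{\Gamma\eps^2}
\end{equation}
for a small absolute constant $\alpha\le1/64$. Suppose that \eqref{eq:cheap} holds.

\emph{Step 1: reduce to few distinct means.} Let $I^+=I\cap[1,b)$ and $I^-=I\cap[b,N]$. In each, take $\Gamma$ disjoint blocks of $\lfloor|I^\pm|/\Gamma\rfloor$ consecutive ranks. Their ranges of means have total length at most $2\eps$, and their numbers of distinct means sum to at most $\#\mu+\Gamma$. By averaging, each side has a block that carries at most a $2/\Gamma$ fraction of $\sum_Iw'_j$ and also has the following property.
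\begin{itemize}
\item If $N\le\Gamma^4L^3$, its range has length at most $4\eps/\Gamma$. Round its means to $L$ points of that range, moving each by at most $4\eps/(\Gamma L)$.
\item Otherwise, it has at most $4L$ distinct means. Leave them unchanged.
\end{itemize}
Let $E$ be the event that the test accepts with at most $T_0=40\alpha p|I|/(\Gamma\eps)^2$ pulls on these two blocks. Then $\PP_\mu(E\cap E_1)\ge\frac12$. The set $V$ has at most $e^{\beta\ell}$ values on $E_1$. Fix a value that occurs together with $E\cap E_1$ with probability at least $\frac12e^{-\beta\ell}$.

Obtain $\nu$ from $\mu$ by the rounding above, followed by raising the means in $V$ to at least $x$. On $E$, the rounding alone contributes at most $16T_0\eps^2/(\Gamma L)^2\le640\alpha L\le\beta$ to the sum in Lemma~\ref{lem:com}. With \eqref{eq:V}, we get $\sum_jT_j(\mu_j-\nu_j)^2\le4\beta$ on the fixed event. Hence $\PP_\nu(E)\ge\frac14e^{-2\beta\ell-16\beta}$.

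\emph{Step 2: make the means independent.} Let $G^+$ be the intersection of $V$ with the block in $I^+$, let $G^-$ be the block in $I^-$, and let $G=G^+\cup G^-$. Then $\nu\ge x$ on $G^+$ and $\nu<x$ on $G^-$. Also $|G^\pm|\ge|I^\pm|/\Gamma-1-\beta\ge|I^\pm|/(2\Gamma)$. In particular,
\[
n_1:=\min\{|G^+|,|G^-|\}\ge n/(2\Gamma)\ge400(s+\Lambda).
\]
Let $E'\supseteq E$ be the event of acceptance with at most $T_0$ pulls on $G$. Under $\QQ$, draw the means on $G$ independently from the empirical distribution of $(\nu_j)_{j\in G}$, and keep $\nu$ elsewhere. This distribution has at most $8L+1$ atoms. The original multiplicities form a most likely multinomial outcome, so they occur with probability at least $(N+1)^{-8L-1}$. By symmetry of the test,
\begin{equation}\label{eq:Q}
\QQ(E')\ge(N+1)^{-8L-1}\PP_\nu(E')\ge e^{-C_3L\ell^2},
\end{equation}
where $C_3$ does not depend on $C_2$ or $\alpha$.

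\emph{Step 3: change the proportion.} Put $\tau=2(s+\beta)+5\sqrt{n_1\Lambda}$, so that $\tau\le n_1/2$. Obtain $\QQ'$ by increasing the mixture weight of $G^+$ by $\tau/|G|$. The number of draws from $G^+$ is then binomial, with mean $|G^+|+\tau$ and variance at most $2n_1$. By Bernstein's inequality, it is below $|G^+|+\tau/2$ with probability at most $e^{-\tau^2/(20n_1)}\le e^{-\Lambda}$. Otherwise at least $|V|+s+\beta\ge k+1$ means are $\ge x$. Hence $\QQ'(E')\le2e^{-\Lambda}$.

Apply Lemma~\ref{lem:tilt} with $f=n_1/|G|$. Since $\eps^2T_0\le80\alpha p|G|/\Gamma$ and $s+\beta\le11\ell s$, its exponent is
\[
\frac{128\eps^2T_0\tau^2}{n_1|G|}\lesssim\frac{\alpha p\tau^2}{\Gamma n_1}\lesssim\alpha\Big(\frac{p\ell^2s^2}n+\Lambda\Big)\lesssim\alpha\Lambda .
\]
Choose $\alpha$ so that it is at most $\Lambda/2$. Then $\QQ(E')^2\le2e^{-\Lambda/2}$, which contradicts \eqref{eq:Q} for large $C_2$.
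\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first record properties of $\Phi_L$. We then define a good event for one trial, prove correctness on it, and show that a trial with a sufficient budget is likely to finish.

\begin{claim}\label{cl:phi}
We have $L\sum_ir_i\le\Phi_L\le8L\sum_j\bar\Delta_j^{-2}$, where $\bar\Delta_j=\max\{\Delta_j,\DI\}$. For integers $L'\ge L$, we have $\Phi_{L'}\le2(L'/L)\Phi_L$.
\end{claim}
\begin{proof}
The selections of representatives have disjoint supports and depths at most $1$. This gives the first inequality.

For the second, put $x_i=\mu_{k_i+1}+\frac12\max\{\DI,\mu_{k_i}-\mu_{k_i+1}\}$, and define $y_i$ symmetrically. Select $r_i$ arms of $\mathcal C_i$ with gap at least $\DI$. For each fence, list all arms beyond the boundary, with slack $1$. Every arm $a$ in any of these selections has $d_a\ge\bar\Delta_a/2$. Also $\bar\Delta_j\le\bar\Delta_a+|\mu_j-\mu_a|$ for all $j$. Thus $P_j\le4(L+1)\bar\Delta_j^{-2}$.

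When $L$ is replaced by $L'$, prices grow by a factor of at most $L'/L$. Only polled fences with $s<L'$ become invalid. Replace each of them by the list of all arms $j\ge b$. Its price is at most $2L'/(s\max\{x-\mu_b,|\mu_j-x|\}^2)$, which is at most $2L'/L$ times \eqref{eq:poll}.
\end{proof}

Fix a trial, and write $L$ for $L_R$ in Claims~\ref{cl:sound} and~\ref{cl:finish}. Regard all rewards as drawn in advance. An estimate at level $t$ is \emph{accurate} if its error is at most $\eps_t$. Let $\mathcal E$ be the event that:
\begin{enumerate}
\item[(i)] all estimates at level $0$ are accurate;
\item[(ii)] for each $s\in\mathcal S$, fewer than $s/4$ arms have an inaccurate estimate $\hat\mu_j(\cdot,s)$;
\item[(iii)] every set \eqref{eq:ci}, for every rate and every possible bisection point, contains the true count.
\end{enumerate}

\begin{claim}\label{cl:sound}
$\PP(\mathcal E^c)\le2e^{-L}$, and on $\mathcal E$ any output of the trial is correct.
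\end{claim}
\begin{proof}
Condition (i) fails with probability at most $2Ne^{-2L}\le e^{-L}/4$. For a given $s$, each arm has an inaccurate estimate with probability at most
\begin{equation}\label{eq:bad}
2De^{-16\ell L/s}\le N^{-1}e^{-14\ell L/s},
\end{equation}
independently across arms. A union bound over sets of $\lceil s/4\rceil$ arms shows that (ii) fails with probability at most $Le^{-7L}$. Given the rewards, (iii) concerns $N^{O(1)}$ fixed sets and rates, and the priorities are independent of them. By Bernstein's inequality, each confidence set fails with probability at most $2e^{-C_0L}$. The total is at most $e^{-L}$ for large $C_0$.

Work on $\mathcal E$. Collect$(W,s)$ accepts fewer than $s$ arms outside $W$. So if $z$ passes through Collect, at least $N-k$ means are below $z$. If the poll passes, then $\sum_jf_{t_*,1}(j)\le k-L/4$, and fewer than $L/4$ arms with $\mu_j\ge z$ exit below. In both cases $z>\mu_{k+1}$. Also $\zeta+2\eps_0>\mu_{k+1}$. Hence $(X,Y)$ contains only arms of $\mathcal C_i$, and Collect$((X,Y),1)$ accepts no others.
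\end{proof}

\begin{claim}\label{cl:finish}
If some plan has $\sum_jP_j\le B$, the trial returns an answer with probability at least $3/4$.
\end{claim}
\begin{proof}
Put $\bar U_j=\max\{U_j,1/N\}$. We assume $\mathcal E$ and three further events.
\begin{itemize}
\item All estimates are accurate. Given (i), this adds failure probability below $0.01$, by \eqref{eq:bad}.
\item For every union $Q$ of two intervals of ranks and every $n\le|Q|$, the $n$-th smallest priority in $Q$ is at most $80\ell n/|Q|$. Chernoff and union bounds give failure probability below $0.01$.
\item $\sum_jP_j/\bar U_j\le20\ell B$. Since $\E[1/\bar U_j]\le\ell$, this fails with probability at most $0.05$.
\end{itemize}
As $e^{-L}\le1/16$, all of these hold with probability at least $3/4$.

We will mark initial parts of certain scans as \emph{useful}, so that a cluster is finished if none of its useful parts is cut off. We will also show that, outside verification and level $0$, a useful part reads only the first
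\begin{equation}\label{eq:prefix}
O(\ell^3P_j/\bar U_j)
\end{equation}
rewards of arm $j$. Note that $\eps_D^2\le L/(1024NB)$, and that
\begin{equation}\label{eq:surv}
\{j:|\mu_j-z|\le2\eps_t\}\subseteq A(z,t)\subseteq\{j:|\mu_j-z|\le4\eps_t\}.
\end{equation}

\emph{Step 1: polls.} Suppose that the plan has a polled fence at $x$, and consider a poll at $z\ge x$. The price of arm $b$ gives $(x-\mu_b)^2\ge L/(NB)$. So the first level $t_*$ with $4\eps_{t_*}<z-\mu_b$ is at most $D$. All arms $j\ge b$ exit below by that level. If $v$ other arms do so, then $\sum_jf_{t_*,1}(j)=k+1-s-v$.

For $t<t_*$, let $\theta_t$ be the majority value of $f_{t_*,1}$ on $A(z,t)$. For these levels $z-x\le z-\mu_b\le4\eps_t$, so $A(z,t)\subseteq I(8\eps_t)$. Thus $f_{t,\theta_t}$ differs from $f_{t_*,1}$ on at most $n(8\eps_t)+v$ arms. With $n_t=n(16\eps_t)$, it follows that $|S_t^\pm|\le2(n_t+v)$ for $1\le t\le t_*$.

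Let $p_t$ be the smallest rate that is at least $\min\{1,C\ell^2L(s+n_t)/s^2\}$, for a large absolute $C$. These rates are nonincreasing in $t$ and at least $1/N$. For $t\le t_*$, the useful part of Scan$(z,t)$ consists of the arms with $U_j\le p_t$.

Solving the inequality in \eqref{eq:ci} and using (iii), every point of the confidence set is within $6(\sqrt{C_0L|S_t^\pm|/p}+C_0L/p)$ of the true count. There is no error if $p=1$. Since $(n_t+v)s^2/(s+n_t)\le(s+v)^2$, finishing the useful parts makes the total error in \eqref{eq:tel} at most $(s+v)/4$. The resulting bound is at most $k+1-3s/4\le k-L/4$, so the poll passes.

Suppose that such a part computes $\hat\mu_j(t')$ with $1\le t'\le t$. Then $j\in I(16\eps_{t'})$, $x-\mu_b\le16\eps_{t'}$, and $\bar U_j\le p_{t'}$. Formula \eqref{eq:poll} gives $P_j\gtrsim\bar U_j/(\ell\eps_{t'})^2$. The estimate reads $O(\ell/\eps_{t'}^2)$ rewards, which proves \eqref{eq:prefix}.

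\emph{Step 2: collections.} Take a selection of the plan with mass $r$, weight $\omega$ and depths $d_a$. Choose the largest power of two $s'\le L/\omega$, so that $s'\in\mathcal S$ and $L/s'\le2\omega$. Consider Collect$(W,s')$ for any window $W$ whose depths satisfy $d'_a\ge d_a-\eps_D$. We mark useful parts that together accept at least $r$ arms.

Set $\pi_a$ to zero where $d_a\le16\eps_D$. Since $\omega\ge L/N$, each removed value is at most $P_ad_a^2/\omega\le P_a/(4B)$. So mass at most $\frac14$ is lost. On the remaining support, $d'_a>8\eps_D$ and $d_a\le2d'_a$.

Put each arm with $d'_a\in(8\eps_t,16\eps_t]$, $0\le t\le D$, in the class $(z,t)$, where $z$ is the point of $\eps_t\mathbb Z$ nearest to $\mu_a$, with ties rounded up. Arms with $d'_a>16\eps_0$ form one more class $Q_*$. There are $J=O(\ell)$ nonempty classes, and each is a union of at most two intervals of ranks. The arms of $Q_*$ and of the classes at level $0$ are accepted at once. For every other class, Collect runs Scan$(z,t)$. By \eqref{eq:surv}, $A(z,t)$ contains the class, and every arm that this scan verifies is accepted.

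Let $r_Q=\lceil\pi(Q)\rceil$ if $\pi(Q)\ge1/(4J)$, and $r_Q=0$ otherwise. Then $r_Q\le|Q|$ and $r_Q\lesssim\ell\pi(Q)$. The integer $\sum_Qr_Q$ is at least $r-\frac12$, and hence at least $r$. Call classes $(z,t)$ and $(z',t')$ \emph{neighbours} if $|z-z'|\le4\eps_t+4\eps_{t'}$. Let $\bar r_Q$ be the sum of $r_{Q'}$ over the neighbours of $Q$, including $Q$ itself. The useful part of the scan for $Q$ ends as soon as it has accepted $r_Q$ arms of $Q$, or $\bar r_Q$ arms in all.

Suppose that all these parts finish. Give $r_Q$ of its own accepted arms to each class that has that many. Then serve the other classes one at a time, each from the $\bar r_Q$ arms that its scan accepted. Those arms have depth at most $21\eps_1<16\eps_0$, so they are outside $Q_*$. By \eqref{eq:surv}, only neighbours can have received any of them. Thus at least $r_Q$ remain for $Q$. This exhibits at least $r$ distinct accepted arms.

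To check \eqref{eq:prefix}, let $r_Q>0$ and let $a$ maximize $\pi_a$ on $Q$. Every arm $j$ in the useful part has $\bar U_j\le80\ell r_Q/|Q|\lesssim\ell^2\pi_a$. If $\hat\mu_j(t')$ is computed with $1\le t'\le t$, then $|\mu_j-z|\le8\eps_{t'}$. Hence $d_a+|\mu_j-\mu_a|\le41\eps_{t'}$. Formula \eqref{eq:sel} again gives $P_j\gtrsim\bar U_j/(\ell\eps_{t'})^2$.

It remains to bound verification. Comparing depths shows that a neighbour $(z',t')$ has $3\eps_{t'}\le21\eps_t$, and so $\eps_{t'}\le4\eps_t$. Its arms in the support of $\pi$ thus have $d_a\le128\eps_t$ and $|\mu_a-z|\le22\eps_t$. The number of rewards read for verification in the useful part is therefore
\begin{equation}\label{eq:ver}
O\big(\bar r_Q\,\ell\omega/\eps_t^2\big)=O\Big(\ell^2\sum_{a:|\mu_a-z|\le22\eps_t}P_a\Big).
\end{equation}

\emph{Step 3: sharing between clusters.} For fixed $(z,t,s')$, each useful part verifies an initial segment of the same set $A(z,t)$, in priority order. So \eqref{eq:ver} also bounds the union of these parts, over all clusters, windows and rounds. Summing over $z\in\eps_t\mathbb Z$, $t$ and $s'$ gives $O(\ell^4B)$. Summing \eqref{eq:prefix} over $j$ also gives $O(\ell^4B)$. All useful parts of the trial thus make $O(\ell^4B)$ new pulls in total, with a constant that does not depend on $C_1$.

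Consider cluster $i$ in some round, and suppose that none of its useful parts is cut off. Step 1 or Step 2, according to the form of its fence, shows that every tested point $z\ge x_i$ passes. The initial lower end of the bisection is below $x_i$. Hence $X\le x_i+\eps_D$, and likewise $Y\ge y_i-\eps_D$. Step 2 now applies to Collect$((X,Y),1)$, and the cluster is finished.

So each cluster that is not finished in a round spends a whole allowance on new pulls in a useful part. Since $B\ge|F|$ by Claim~\ref{cl:phi}, a large $C_1$ ensures that this happens for at most $|F|/2$ clusters. After $\ell$ rounds, $F$ is empty.
\end{proof}

By Claim~\ref{cl:sound}, the error probability is at most $\sum_R2e^{-L_R}\le\delta$. A cluster runs $O(\ell^3)$ scans per round, and level $0$ costs at most $2B$. So trial $R$ makes $O(\ell^82^RL_R)$ pulls.

Let $R_0=\lceil\log_2(4\Phi_L/L)\rceil$. By Claim~\ref{cl:phi}, every trial $R\ge R_0$ has $B\ge2\Phi_{L_R}$, so Claim~\ref{cl:finish} applies to it. Thus
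\[
\E T\lesssim\ell^8\sum_{R\ge1}2^RL_R\,4^{-(R-R_0)_+}\lesssim\ell^8\,\frac{\Phi_L}L\,(L+\ln R_0).
\]
Claim~\ref{cl:phi} also gives $R_0\le\log_2(64N/\DI^2)$, so $\ln R_0\lesssim L+\ln\ln(e/\DI)$. \qed

\subsection{Proof of Theorem~\ref{thm:imp}}

Let $q=\lfloor(N/L^3)^{1/12}\rfloor$. We may assume that $q$ exceeds a large constant, since $\bar T\ge\OPT_\delta$ always. Put
\[
s=Lq^2,\qquad s'=Lq^3,\qquad n=Lq^4,\qquad\text{so that } n^3\le N\text{ and }s^2/n=L.
\]
The task is $c=(n,\ s'+2s,\ N-n-s'-2s)$ and $r=(0,1,0)$. Fix an equally spaced grid of $2n$ points spanning $[\frac45,1]$. For a subset $Z$ of the grid, let $\mu^Z$ have one \emph{high} arm at each point of $Z$. It also has $s'$ arms at $\frac35$, $s$ arms at $\frac25$, $s$ arms at $\frac15$, and the rest at $0$. If $|Z|=n$, then $\DI\ge\frac15$. The next two claims prove the theorem.

\begin{claim}
If $|Z|=n$, then $\OPT_\delta(\mu^Z)\lesssim\ell N/q$.
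\end{claim}
\begin{proof}
Sample each arm independently with probability $p=C/q$, for a large absolute $C$. Estimate each sampled mean to within $1/20$, using $O(\ell)$ pulls. Label the arm by the nearest of $0,\frac15,\frac25,\frac35,\frac45$. For each arm labelled $\frac45$, use $O(\ell n^2)$ further pulls to assign it the nearest grid point. The constants are chosen so that each estimate fails with probability at most $N^{-3}$. Perform four checks on the sample.
\begin{enumerate}
\item The assigned grid points are distinct and belong to $Z$.
\item At most $p(s'+5s/4)$ labels lie in $\{\frac25,\frac35\}$.
\item At least $p(n+s'/2)$ labels lie in $\{\frac35,\frac45\}$.
\item Some arm is labelled $\frac25$. For the first such arm $a$, the average of $\lceil CL\rceil$ fresh pulls is within $1/40$ of $\frac25$.
\end{enumerate}
If all pass, return $a$. Otherwise run Algorithm~\ref{alg} with error $\delta/2$.

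To prove correctness, take any instance $\lambda$, and draw the labels and grid points of all arms before sampling. Except with probability $O(e^{-L})$, fewer than $L$ of the first estimates err by more than $1/20$, and check 4 passes only if $|\lambda_a-\frac25|<1/20$. Assume both. A wrong output then requires an arm with mean in $(\frac7{20},\frac9{20})$ in cluster 1 or in cluster 3.

Suppose that cluster 1 has such an arm. Then at most $n+L\le n+s'/4$ arms have labels $\ge\frac35$. Check 3 passes with probability $e^{-\Omega(ps'^2/n)}\le e^{-L}$.

Suppose that cluster 3 has such an arm. Then at least $n+s'+2s-L$ arms have labels $\ge\frac25$. If at least $s'+3s/2$ of these labels lie in $\{\frac25,\frac35\}$, check 2 passes with probability $e^{-\Omega(ps^2/s')}\le e^{-L}$. Otherwise at least $n+s/4$ arms have label $\frac45$. Among them are at least $s/8$ disjoint groups, each consisting of one arm assigned outside $Z$ or of two arms assigned the same point. Check 1 then passes with probability at most $(1-p^2)^{s/8}\le e^{-L}$.

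The total error is at most $\delta/2+O(\delta/N)\le\delta$. On $\mu^Z$, the same Chernoff bounds show that all checks pass with probability $1-O(N^{-2})$. The fallback has expected cost $O(\ell^8NL)$ by Theorem~\ref{thm:upper}. The overall expected cost is therefore $O(\ell p(N+n^3)+L)=O(\ell N/q)$.
\end{proof}

\begin{claim}
Every $\delta$-PC algorithm has $\bar T(\A,\mu^Z)\ge10^{-4}N$ for some $Z$ with $|Z|=n$.
\end{claim}
\begin{proof}
Suppose not. Under $\PP_u$, let $Z$ be a uniform subset of size $n+u$, and label the arms at random. Reveal the mean of each arm when it is first pulled or returned. A run with at most $N/1000$ pulls can be simulated from the first $n_0=\lfloor N/1000\rfloor+1\le N/500$ entries of a random ordering of the means.

Call the \emph{type} of an entry its value, with all high values merged into one type. Given the types, the high values form a uniform sequence of distinct grid points, whatever $u$ is. So only the types carry information about $u$.

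Let $G$ be the event that at most $n/2$ of the $n_0$ entries are high. By Markov's inequality, with $\PP_0$-probability at least $\frac34$, $G$ holds and $\A$ returns an arm of mean $\frac15$, $\frac25$ or $\frac35$ within $N/1000$ pulls.

A type sequence with $h\le n/2$ high entries has likelihood ratio $\PP_{-1}/\PP_0\ge(n-h)/n\ge\frac12$. Under $\PP_{-1}$, any arm of mean $\frac35$ can be moved into cluster 1 by an arbitrarily small perturbation, so it is returned with probability at most $\delta$. Outputs of mean $\frac35$ thus account for $\PP_0$-probability at most $2N\delta\le\frac14$ in the event above. Let $E$ be the remainder of that event, so that $\PP_0(E)\ge\frac12$. Under $\PP_{2s}$, the arms of mean $\frac15$ and $\frac25$ are in cluster 3, so $\PP_{2s}(E)\le\delta$.

Stop the type sequence as soon as $G$ fails. Before that, under $\PP_{2s}$, there remain at least $N/2$ entries, of which at least $n/2$ are high and at least $N/4$ are zero. Bounding KL by $\chi^2$, each step contributes at most
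\[
\frac{(2s)^2}{N/2}\Big(\frac2n+\frac4N\Big)\le\frac{48L}N
\]
to $\KL(\PP_0\|\PP_{2s})$. The total is below $L/10$. Data processing applied to $E$ shows that it is at least $\frac12\ln(1/\delta)-\ln2$. This is at least $L/8$, because $\delta\le N^{-2}$ and $N$ is large. We have reached a contradiction.
\end{proof}

\end{document}
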